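# THE NUMBER OF SCENARIOS NEEDED TO APPROXIMATE A PROBABILISTIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weighted scenarios are needed to stand in for the distribution in a probabilistic constraint. Let $d$ be the largest number of scenarios none of which is implied by the others; for $m$ rows with a random right-hand side, $d\le m$. If $d$ is finite and a standard measurability condition holds, then for every distribution $O(d\log(2/\epsilon)/\eta^2)$ scenarios reproduce the risk of every decision to within $\eta\max\{\text{risk},\epsilon\}$. One such set gives feasible solutions and lower bounds for all objectives and all risk levels from $\epsilon$ upward. For a random right-hand side with $\eta\le 1/200$ and $m\ge 3/\eta^2$, the bound is optimal up to an absolute constant, however the scenarios and weights are chosen. For a single risk level, $O(d\log(2d)/\eta^2)$ scenarios suffice, no matter how small that level is. These upper bounds are existence results. For a random right-hand side we also give a fast randomized algorithm that exceeds the first bound by one logarithmic factor.

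**Key words.** probabilistic constraints, chance constraints, scenario reduction, sparsification, partial coloring

**AMS subject classifications.** 90C15, 11K38

## 1. Introduction.

A program with a probabilistic constraint has the form

$$(\mathrm P_\epsilon)\qquad z^*_\epsilon=\inf\{f(x):x\in X,\ r(x)\le\epsilon\},\qquad r(x)=\Pr\{G(x,\xi)\not\le \mathbf 0\}.$$

Here $X$ is an arbitrary set of decisions, $\xi$ is a random vector with values in $\Xi$, and $G$ takes values in $\mathbf R^m$. We call $r(x)$ the *risk* of $x$.

Luedtke and Ahmed [14] replace the distribution of $\xi$ by $N$ equally likely sampled scenarios. Solving the resulting problem at a slightly higher risk level gives a lower bound, and solving it at a slightly lower level gives feasible solutions. Each scenario becomes a binary variable in the usual formulation [15], so $N$ governs the difficulty of the method. Suppose the right-hand side is random, with at most $U$ values in each row, and the risk level is shifted by $\eta\epsilon$. The estimate of $N$ in [14] is then of order $m\log U/(\eta\epsilon)^2$.

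That paper aims at solutions near the efficient frontier of cost and risk. It regards very small $\epsilon$ as out of reach, and it asks whether better designed samples would converge faster. We take up the underlying question: how few scenarios can do the job?

Given scenarios $\xi^1,\dots,\xi^N$ with weights $w_i\ge0$, let

$$\hat r(x)=\sum_{i=1}^N w_i\,\mathbb I\big(G(x,\xi^i)\not\le\mathbf 0\big).$$

We call them an *$(\epsilon,\eta)$-approximation* if

$$|\hat r(x)-r(x)|\le\eta\max\{r(x),\epsilon\}\qquad\forall x\in X. \tag{1}$$

Such a set preserves the whole frontier above risk $\epsilon$, for every objective, up to a relative error $\eta$ in the risk. With equal weights $1/N$ and $\eta<1$, it needs $N>1/(2\epsilon)$ as soon as one decision has risk $\epsilon$. We show that with unequal weights

$$N\le C\,\frac{d}{\eta^2}\log\frac2\epsilon \tag{2}$$

is enough. Here $C$ is an absolute constant, and $d$ is the largest number of scenarios that can all be irredundant when every scenario is enforced, as in the scenario approach [3]. The number $d$ does not depend on the probabilities, and it is at most $m$ for a random right-hand side. It can be infinite for a random constraint matrix. In that case there are distributions whose scenarios cannot be reduced below $\lfloor1/\epsilon\rfloor$.

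Selecting and reweighting scenarios for chance constraints was studied by Henrion, Küchler, and Römisch [10], who measure the absolute error in the distribution function. Absolute error is also the subject of discrepancy theory; see [9] and the recent results [6, 22]. The bound of [9], used with error $\eta\epsilon$, gives order $m/(\eta\epsilon)^2$ points. Relative deviation bounds for Monte Carlo samples [12] give (1) with $O(d\log(2/\epsilon)/(\epsilon\eta^2))$ points. Sensitivity sampling [7] avoids the factor $1/\epsilon$, but its bound is quadratic in $d$. Decision scaling [5] reduces the sample size for small $\epsilon$ by means of an asymptotic scaling property, whereas we assume nothing about tails.

The closest results come from sparsification. Brakensiek and Guruswami [2] call $d$ the *nonredundancy* of a set system; it is a form of the star number of [8]. They prove that a system on $n$ equally weighted points has a sparsifier of size $O(d\log^6n/\eta^2)$. Lovett, Meka, and Wang [13] reduce the dependence on $n$ to one logarithm, with further factors polylogarithmic in $d/\eta$ and $\log n$. In that setting (2) gives $O(d\log n/\eta^2)$ with no further factors.

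We use the reweighting by partial colorings of Reis and Rothvoss [19, 20]. The plan of first controlling errors on one side and then symmetrizing by a volume argument follows their work on $\ell_1$ norms [21]. (The preprints [13, 21] are described from memory, and no proof below relies on them.) The new step is Lemma 2. It obtains one-sided control from closure under unions alone, with no linear or convex structure.

Our contributions are (1) the bound (2), for finite $d$ under Assumption 1 below; (2) a bound for a single risk level that is independent of that level; (3) matching lower bounds for a random right-hand side when $\eta$ is small and $m$ is large relative to $1/\eta$; and (4) an efficient construction for a random right-hand side that loses one logarithm.

Section 2 proves the upper and lower bounds. Section 3 gives the algorithm, and section 4 discusses what remains open.

## 2. Analysis of weighted scenario approximation.

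Throughout, $\epsilon\in(0,1]$ and $\eta\in(0,1)$. The letters $C$ and $c$ denote positive absolute constants that may change between statements. Define

$$X_\alpha=\{x\in X:r(x)\le\alpha\},\qquad \hat X_\alpha=\{x\in X:\hat r(x)\le\alpha\},$$

and let $\hat z_\alpha$ be the infimum of $f$ over $\hat X_\alpha$. If (1) holds, then for every $\alpha\ge\epsilon$ and every $f$,

$$\hat X_{(1-\eta)\alpha}\subseteq X_\alpha\subseteq\hat X_{(1+\eta)\alpha},\qquad \hat z_{(1+\eta)\alpha}\le z^*_\alpha\le\hat z_{(1-\eta)\alpha}. \tag{3}$$

Indeed, $r(x)\le\alpha$ gives $\hat r(x)\le(1+\eta)\alpha$, and $r(x)>\alpha$ gives $\hat r(x)>(1-\eta)\alpha$.

Let $V_x=\{\xi\in\Xi:G(x,\xi)\not\le\mathbf 0\}$, which we take to be measurable. A finite set $T\subseteq\Xi$ is *irredundant* if for each $t\in T$ there is an $x\in X$ with $V_x\cap T=\{t\}$. Equivalently, dropping any one scenario of $T$ enlarges the set of decisions that satisfy them all. Let $d$ be the supremum of the sizes of irredundant sets, taken to be at least one.

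An irredundant set for $G$ can be split into sets that are irredundant for the individual rows. Hence $d$ is at most the sum of the values for the rows, whatever the dependence between them. For example:

- A row $h_j(\xi)\le g_j(x)$ contributes at most 1.
- A row that depends quasiconvexly on a single random scalar contributes at most 2.
- A row whose coefficients have $U$ possible realizations contributes at most $U$.

*Assumption 1.* Either $\xi$ has finite support, or there is a countable $X'\subseteq X$ such that the indicator of each $V_x$ is a pointwise limit of a sequence of indicators of sets $V_{x'}$ with $x'\in X'$.

By the *random right-hand side model* we mean $X=\mathbf R^m$ and $G(y,\xi)=\xi-y$. It has $d\le m$ and satisfies Assumption 1 with $X'=\mathbf Q^m$. An approximation for this model serves every constraint $\xi\le g(x)$, by substituting $y=g(x)$.

### 2.1. Removing a fixed fraction of the scenarios.

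In this subsection $\mathcal F$ is a family of subsets of $[n]=\{1,\dots,n\}$ that contains $\emptyset$, is closed under unions, and has Vapnik–Chervonenkis (VC) dimension at most $d$. We also fix $c_1,\dots,c_n\in[0,1]$. We seek $z\in[-1,1]^n$ with many entries equal to $-1$ such that $\sum_{i\in V}c_iz_i$ is small *relative to $|V|$* for every $V\in\mathcal F$.

We start from a standard consequence of Dudley's entropy bound; see [23, Corollary 2.2.8 and Theorem 2.6.4].

THEOREM 1 (maximal inequality). *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal G$ be a family of subsets of a finite set $R$ with VC dimension at most $d$, where $d\ge1$. Let $g_i$, $i\in R$, be independent symmetric random variables in $[-1,1]$. Then for all $a\in\mathbf R^R$,*

$$\mathbb E\max_{V\in\mathcal G}\Big|\sum_{i\in V}a_ig_i\Big|\le K\sqrt d\,\|a\|_2.$$

This bounds absolute errors only. To obtain a relative bound on one side, we set aside the single member of $\mathcal F$ with the greatest excess. No excess can remain outside it, since a union would then have a greater one. Put

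$$\theta=25K\sqrt{d/n},\qquad P=\Big\{z\in[-1,1]^n:\sum_{i\in V}c_iz_i\le\theta|V|\ \ \forall V\in\mathcal F\Big\}.$$

LEMMA 2. *There is a random vector $Z\in P$ that has a density bounded by $19^n$ and satisfies $\|\mathbb EZ\|_\infty\le\theta$.*

*Proof.* Let $\mathcal B$ be the set of means of distributions on $P$ with density at most $19^n$. This set is convex. We show that for each $u\in\mathbf R^n$ some $b\in\mathcal B$ satisfies

$$|\langle u,b\rangle|\le24K\sqrt{d/n}\,\|u\|_1. \tag{4}$$

This suffices. If $\mathcal B$ missed $[-\theta,\theta]^n$, separation would give $u\ne0$ with $\langle u,b\rangle\ge\theta\|u\|_1$ for all $b\in\mathcal B$, contrary to (4).

Fix $u$. We assign the coordinates of $Z$ in stages $t=0,1,\dots$. Let $S_t$ be the set of coordinates unassigned at stage $t$, with $S_0=[n]$, and let $n_t=|S_t|$. While $n_t\ge1$, do the following.

1. Obtain $R_t$ from $S_t$ by deleting the $\lfloor n_t/8\rfloor$ indices with the largest $|u_i|$. Then $|u_i|\le8\|u\|_1/n_t$ on $R_t$, so
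$$\|u_{R_t}\|_2\le\sqrt{8/n_t}\,\|u\|_1. \tag{5}$$

2. Draw a fresh vector $g$ uniformly from $[-1,1]^{R_t}$, conditioned on the event
$$\max_{V\in\mathcal F}\Big|\sum_{i\in V\cap R_t}c_ig_i\Big|\le2K\sqrt{dn_t}. \tag{6}$$
By Theorem 1 and Markov's inequality, this event has probability at least $1/2$. The law of $g$ is therefore at most twice the uniform law.

3. Put $\theta_t=16K\sqrt{d/n_t}$. Breaking ties by a fixed rule, choose $V_t\in\mathcal F$ to maximize
$$\psi(V)=\sum_{i\in V\cap R_t}(c_ig_i-\theta_t).$$

4. Put $B_t=R_t\setminus V_t$. Set $Z_i=(n_t/n)g_i$ for $i\in B_t$, and let $S_{t+1}=S_t\setminus B_t$.

Since $\psi(V_t)\ge\psi(\emptyset)=0$, (6) gives $|V_t\cap R_t|\le n_t/8$. Hence $n_{t+1}\le n_t/4$. The process therefore stops, each $B_t$ is nonempty, and $n_t\le4^{-t}n$.

We first check that $Z\in P$. For $V\in\mathcal F$ we have $V\cup V_t\in\mathcal F$, so $\psi(V\cup V_t)\le\psi(V_t)$. This says that

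$$\sum_{i\in V\cap B_t}c_ig_i\le\theta_t|V\cap B_t|.$$

Multiply by $n_t/n$, use $(n_t/n)\theta_t\le\theta$, and sum over $t$.

Next we bound the density. Fix a possible sequence $(S_1,S_2,\dots)$, which determines all the sets $R_t$ and $B_t$. Restricted to the event that this sequence occurs, the law of $Z$ has density at most

$$\prod_t2\Big(\frac n{2n_t}\Big)^{|B_t|}\le\exp\Big(\sum_tn_t\log\frac n{n_t}\Big)\le\exp\Big(n\sum_t\sqrt{n_t/n}\Big)\le e^{2n}.$$

Here we used $s\log(1/s)\le\sqrt s$ on $(0,1]$. Because $S_{t+1}\subseteq S_t$, there are at most $\prod_t2^{4^{-t}n}\le2^{4n/3}$ sequences. The density of $Z$ is thus at most $(2^{4/3}e^2)^n\le19^n$.

Finally, the sum of $u_ig_i$ over $B_t$ is its sum over $R_t$ minus its sum over $V_t\cap R_t$. Conditionally on the earlier stages, step 2, Theorem 1, and (5) give

$$\mathbb E\Big|\sum_{i\in B_t}u_iZ_i\Big|\le\frac{n_t}n\cdot2\big(1+K\sqrt d\big)\|u_{R_t}\|_2\le12K\sqrt{d/n}\;2^{-t}\|u\|_1.$$

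Summing over $t$ proves (4) for $b=\mathbb EZ$. ∎

To pass from one side to two, we use a version of an inequality of Milman and Pajor [16]. The entropy proof follows [11].

LEMMA 3. *Let $Z$ take values in a compact convex set $P\subseteq[-1,1]^n$, with mean $b$ and density at most $A$. Then*

$$\operatorname{vol}\big((P-b)\cap(b-P)\big)\ge4^{-n}A^{-2}.$$

*Proof.* The function $\varphi(z)=\operatorname{vol}(P\cap(2z-P))$ is log-concave by the Brunn–Minkowski inequality. Let $Y$ be the average of two independent copies of $Z$. Its density $p$ satisfies $p\le2^nA^2\varphi$. Since $Y$ lies in a set of volume at most $2^n$, we have $\mathbb E\log p(Y)\ge-n\log2$. By Jensen's inequality,

$$\log\varphi(b)\ge\mathbb E\log\varphi(Y)\ge-2n\log2-2\log A.$$

The volume in the statement equals $\varphi(b)$. ∎

THEOREM 4 (Reis and Rothvoss [20]). *For every $a>0$ there are $C_a,\beta_a>0$ such that the following holds for all $n$. If $Q\subseteq\mathbf R^n$ is a symmetric convex body of standard Gaussian measure at least $e^{-an}$, then some $z\in C_aQ\cap[-1,1]^n$ has at least $\beta_an$ entries in $\{-1,1\}$.*

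LEMMA 5. *There are absolute constants $C_0,\beta>0$ and a vector $z\in[-1,1]^n$, with at least $\beta n$ entries equal to $-1$, such that*

$$\Big|\sum_{i\in V}c_iz_i\Big|\le C_0\sqrt{d/n}\;|V|\qquad\forall V\in\mathcal F.$$

*Proof.* Take $Z$ from Lemma 2, let $b=\mathbb EZ$, and let $Q=(P-b)\cap(b-P)$. If $z\in Q$, then $b+z$ and $b-z$ both lie in $P$. It follows that $z\in[-1,1]^n$ and, because $\|b\|_\infty\le\theta$, that

$$\Big|\sum_{i\in V}c_iz_i\Big|\le2\theta|V|\qquad\forall V\in\mathcal F.$$

By Lemma 3, $\operatorname{vol}(Q)\ge(4\cdot19^2)^{-n}$. The Gaussian density is at least $(2\pi e)^{-n/2}$ on the cube, so Theorem 4 applies with an absolute constant $a$. Either the resulting vector or its negative has at least $\beta_an/2$ entries equal to $-1$. ∎

### 2.2. All risk levels at once.

We can now prove the main result.

THEOREM 6. *Suppose that $d$ is finite and Assumption 1 holds. For every distribution of $\xi$ there is an $(\epsilon,\eta)$-approximation with weights summing to one and with at most*

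$$C\,\frac d{\eta^2}\log\frac2\epsilon$$

*scenarios from $\Xi$. If the distribution has finite support, the scenarios can be taken from that support.*

*Proof.* Let $\mathcal F$ consist of $\emptyset$, $\Xi$, and all finite unions of sets $V_x$. Suppose $\mathcal F$ shatters a set $T$ with $|T|\ge2$. Each singleton of $T$ is then cut out by a union of sets $V_x$, and hence by one of them. So $T$ is irredundant, and $\mathcal F$ has VC dimension at most $d$.

By the uniform law of large numbers for VC classes [23], there is a finitely supported probability measure $w^0$ with

$$|w^0(V_x)-r(x)|\le\eta\epsilon/4\qquad\forall x\in X. \tag{7}$$

If the distribution has finite support, let $w^0$ be the distribution itself. We shrink the support in rounds. Let $L=\lceil\log_2(32/\epsilon)\rceil$.

A round begins with positive weights $w_1,\dots,w_N$ of total at most 4. Put $a_l=32\cdot2^{-l}/N$, and form the classes

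$$I_l=\{i:a_l/2<w_i\le a_l\}\quad(1\le l<L),\qquad I_L=\{i:w_i\le a_L\}.$$

At most $N/4$ scenarios have weight above $a_1=16/N$ and so belong to no class. Since $a_L\le\epsilon/N$, every $V\in\mathcal F$ satisfies

$$\sum_{l=1}^La_l|V\cap I_l|\le2\big(w(V)+\epsilon\big). \tag{8}$$

The classes with at least $N/(4L)$ members together contain at least $N/2$ scenarios. Apply Lemma 5 to the trace of $\mathcal F$ on each of them, with $c_i=w_i/a_l$. Set $z_i=0$ for all other scenarios, and let $w_i'=w_i(1+z_i)$. The new weights are nonnegative, and at most $(1-\beta/2)N$ of them are positive. By (8),

$$|w'(V)-w(V)|\le\delta_N\big(w(V)+\epsilon\big)\qquad\forall V\in\mathcal F, \tag{9}$$

where $\delta_N=4C_0\sqrt{dL/N}$.

Repeat while $N>CdL/\eta^2$. The values of $N$ fall geometrically. For $C$ large enough, the numbers $\delta_N$ therefore sum to at most $\delta=\eta/144$. By (9), at all times

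$$1-\delta\le\frac{w(V)+\epsilon}{w^0(V)+\epsilon}\le e^\delta\qquad\forall V\in\mathcal F.$$

Taking $V=\Xi$ shows that the total weight stays below 4, as each round requires.

At the end, $|w(V)-w^0(V)|\le2\delta(w^0(V)+\epsilon)$, and in particular $|w(\Xi)-1|\le4\delta$. Dividing by $w(\Xi)$ changes $w(V)$ by at most $16\delta(w^0(V)+\epsilon)$. The normalized weights thus satisfy

$$|\hat r(x)-w^0(V_x)|\le36\delta\max\{w^0(V_x),\epsilon\}=\frac\eta4\max\{w^0(V_x),\epsilon\}.$$

Together with (7), this gives (1). ∎

For the uniform distribution on $n\ge2$ scenarios, take $\epsilon=1/n$. Every positive risk is then at least $\epsilon$, and a zero risk remains zero. So $O(d\log n/\eta^2)$ of the scenarios preserve *all* risks within a factor $1\pm\eta$. This is the improvement of [2, 13] mentioned in the introduction.

### 2.3. A single risk level.

When only one risk level matters, the dependence on it disappears. The proof adds a peeling step modeled on the sparse connectivity certificates of Nagamochi and Ibaraki [17].

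COROLLARY 7. *Under the hypotheses of Theorem 6, there are at most $Cd\log(2d)/\eta^2$ weighted scenarios such that*

$$|\hat r(x)-r(x)|\le\eta\epsilon\quad\text{whenever } r(x)\le\epsilon, \tag{10}$$

*and $\hat r(x)>(1-\eta)\epsilon$ whenever $r(x)>\epsilon$. In particular, (3) holds for $\alpha=\epsilon$. The weights sum to at most one, and the scenarios can be taken from the support if it is finite.*

*Proof.* Start from $w^0$ as in (7). We transfer mass from it to a measure $v$, which is initially zero. At each step, choose a minimal subset $T$ of the remaining support that meets every $V_x$ of positive remaining mass. Minimality makes $T$ irredundant, so $|T|\le d$. Transfer the same amount $\tau$ from each point of $T$. Take $\tau$ as large as the remaining weights allow, subject to the values of $\tau$ summing to at most $\epsilon$. Stop when that sum reaches $\epsilon$ or $T$ is empty. Each step but the last exhausts a point, so the process ends.

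The total mass $M$ of $v$ is at most $\min\{1,d\epsilon\}$. Each $V_x$ either was exhausted or gave up at least $\tau$ at every step. Hence

$$\min\{w^0(V_x),\epsilon\}\le v(V_x)\le w^0(V_x).$$

By (7), $|v(V_x)-r(x)|\le\eta\epsilon/4$ if $r(x)\le\epsilon$, and $v(V_x)\ge(1-\eta/4)\epsilon$ otherwise.

If $M=0$, no scenarios are needed. Otherwise apply Theorem 6 to $v/M$, with accuracy $\eta/4$ and level $\min\{1,\epsilon/M\}\ge1/d$, and multiply the weights by $M$. Then $|\hat r(x)-v(V_x)|\le(\eta/4)\max\{v(V_x),\epsilon\}$, and both claims follow. ∎

### 2.4. Lower bounds on the number of scenarios.

The parameter $d$ cannot be avoided for any $G$. Take the uniform distribution on an irredundant set of size $k\le1/\epsilon$. Each scenario is the only one violated by some decision, and that decision has risk $1/k\ge\epsilon$. An approximation drawn from the support must therefore keep all $k$ scenarios.

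Thus, for fixed $G$ and $\eta$, the worst-case size of a reduced scenario set is $O(\log(2/\epsilon))$ if $d<\infty$, and at least $\lfloor1/\epsilon\rfloor$ if $d=\infty$. The constraint $\xi_1x_1+\xi_2x_2\le1$, with $X=\mathbf R^2$ and $\xi$ on the unit circle, is of the second kind.

We now show that the bounds above have the right joint dependence on their parameters. The next lemma is related to lower bounds for cut sparsifiers [1, 4].

LEMMA 8. *Let $\eta\le1/200$ and $q\ge\eta^{-2}$. Let $H$ be a simple $q$-regular bipartite graph with sides $J_1,J_2$ of size $n$, and let $h(S)$ be the fraction of its edges that meet a vertex set $S$. Suppose finitely many nonempty vertex sets $A_i$ and weights $\nu_i\ge0$ satisfy*

$$\Big|\sum_i\nu_i\,\mathbb I(A_i\cap S\ne\emptyset)-h(S)\Big|\le\eta\qquad\forall S\subseteq J_1\cup J_2. \tag{11}$$

*Then every index set $I$ with $\sum_{i\notin I}\nu_i\le1/16$ has $|I|\ge cn/\eta^2$.*

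*Proof.* Apply (11) to $J_1\cup J_2$ and to $J_1$. The total weight is within $\eta$ of one, and the sets that miss $J_1$ weigh at most $2\eta$. Averaging (11) over a uniformly random subset of $J_1$ gives

$$\sum_i\nu_i\big(1-2^{-|A_i\cap J_1|}\big)\le\tfrac12+\eta.$$

The sets that meet $J_1$ weigh at least $1-\eta$, so those that meet it at least twice weigh at most $6\eta$. The same holds for $J_2$. Call $A_i$ a *pair* if it has exactly one vertex on each side. The sets that are not pairs weigh at most $16\eta$.

For $j\in J_1$ and $k\in J_2$, define

$$M_{jk}=\sum_{i:A_i=\{j,k\}}\nu_i-\frac{\mathbb I(jk\in H)}{nq}.$$

For $S_1\subseteq J_1$ and $S_2\subseteq J_2$, use (11) on $S_1$, $S_2$, and $S_1\cup S_2$. By inclusion and exclusion, the sum of $M$ over $S_1\times S_2$ is at most $3\eta+16\eta$ in absolute value. Hence $s^\top Mt\le76\eta$ for all sign vectors $s,t$. Taking $t$ at random and using Khintchine's inequality, we obtain

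$$\sum_j\|M_{j\cdot}\|_2\le\sqrt2\;\mathbb E\|Mt\|_1\le108\eta. \tag{12}$$

We may assume $|I|\le nq/8$, since otherwise the claim holds. Let $E$ be the set of pairs $A_i$ with $i\in I$. At most $n/8$ vertices of $J_1$ lie in more than $8|I|/n$ members of $E$. By (11), the sets that meet those vertices weigh at most $1/8+\eta$. Let $E'$ consist of the members of $E$ that avoid them. Then

$$\sum_{jk\in E'}M_{jk}\ge(1-\eta)-16\eta-\frac1{16}-\Big(\frac18+\eta\Big)-\frac{|I|}{nq}\ge\frac12.$$

By the Cauchy–Schwarz inequality in each row and (12), the left side is at most $108\eta\sqrt{8|I|/n}$. ∎

THEOREM 9. *Consider the random right-hand side model with $\eta\le1/200$.*

(a) *If $m\ge3/\eta^2$, then for every $\epsilon$ there is a finite distribution for which every $(\epsilon,\eta)$-approximation, with arbitrary scenarios in $\mathbf R^m$, has at least $cm\log(2/\epsilon)/\eta^2$ scenarios.*

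(b) *If $m\ge\eta^{-3}$ and $\epsilon\le1/m$, there is a finite distribution for which every weighted subset of the support satisfying (10) has at least $cm\log m/\eta^2$ scenarios.*

*Proof.* (a) Let $H$ be the complete bipartite graph on two disjoint sets $J_1,J_2$ of $n=\lfloor m/2\rfloor\ge\eta^{-2}$ rows. Put $p_l=32^{1-l}$ and $\Lambda=1+\lfloor\log_{32}(1/\epsilon)\rfloor$, so that $p_\Lambda\ge\epsilon$. Let $\xi=\lambda(e_j+e_k)$, where $e_j$ is the $j$th unit vector and $jk$ is a uniformly random edge. The height $\lambda\in\{1,\dots,\Lambda\}$ is independent of the edge, with $\Pr\{\lambda\ge l\}=p_l$.

Given an approximation, let $A_i^l=\{j\in J_1\cup J_2:\xi_j^i>l-1/2\}$. Fix $l\le\Lambda$ and a vertex set $S$. Set $y_j=l-1/2$ for $j\in S$, and make the other coordinates of $y$ so large that they are never exceeded. Then

$$r(y)=p_lh(S),\qquad\hat r(y)=\sum_iw_i\,\mathbb I(A_i^l\cap S\neq\emptyset).$$

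By (1), the nonempty sets $A_i^l$ satisfy (11) with $\nu_i=w_i/p_l$.

The same test with $S=J_1\cup J_2$ and threshold $l+1/2$ shows that the scenarios with $A_i^{l+1}\ne\emptyset$ weigh at most $p_l/32+\eta p_l\le p_l/16$. By Lemma 8, at least $cn/\eta^2$ scenarios have $A_i^l\ne\emptyset$ and $A_i^{l+1}=\emptyset$. These collections are disjoint for different $l$, and $\Lambda\ge c\log(2/\epsilon)$.

(b) Put $q=\lceil\eta^{-2}\rceil$. Form $B=\lfloor m/(2q)\rfloor\ge m^{1/3}/8$ disjoint blocks of rows, each carrying a complete bipartite graph with sides of size $q$. Choose each block with probability $\epsilon$, these events being mutually exclusive, and let $\xi=\mathbf 0$ if none is chosen. Within the chosen block draw $\xi$ as in (a), now with $\Lambda=1+\lfloor\log_{32}B\rfloor$.

For $l\le\Lambda$, arrange at least half of the blocks into disjoint groups of $32^{l-1}$ blocks. Let $H$ be the $q$-regular graph of one group. The tests of part (a) at height $l$ now have $r(y)=\epsilon h(S)\le\epsilon$, so (10) gives (11) with $\nu_i=w_i/\epsilon$. As before, the group's scenarios of greater height weigh at most $\epsilon/16$.

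By Lemma 8, the group retains at least $c\,32^{l-1}q/\eta^2$ scenarios of height exactly $l$. Each nonzero point of the support has just one block and one height. Summing over groups and heights gives at least $cm\Lambda/\eta^2$ scenarios, and $\Lambda\ge c\log m$. ∎

Part (a) covers every way of producing scenarios and nonnegative weights that satisfy (1), including importance sampling, Latin hypercube sampling, and quasi-Monte Carlo methods.

## 3. Constructing the approximation.

The proof of Lemma 2 optimizes over $\mathcal F$ and does not give an efficient algorithm. For a random right-hand side, a simple rule can replace it. In this section we work in that model, with $L=\lceil\log_2(32/\epsilon)\rceil$.

### 3.1. Reducing a finite distribution.

THEOREM 10. *Given a distribution on $N_0$ points of $\mathbf R^m$, a randomized algorithm using $O(N_0(m+L))$ arithmetic operations and comparisons returns, with probability at least $0.99$, an $(\epsilon,\eta)$-approximation consisting of at most*

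$$N^*=C\,\frac{mL}{\eta^2}\log\frac{mL}\eta$$

*of those points.*

*Proof.* We run the rounds of Theorem 6 while $N>N^*$, changing only the choice of $z$. Let $D=\lfloor N/(4mL)\rfloor$. Within each weight class, for $j=1,\dots,m$ in turn, *protect* the $D$ unprotected scenarios with the largest $j$th coordinate, or all that remain if there are fewer. At most $N/4$ scenarios are protected in total. Give independent random signs $z_i$ to the unprotected members of the classes, which number at least $N/2$. Set $z_i=0$ for all others.

Fix a class and $y\in\mathbf R^m$. Let $V$ be the set of scenarios in the class that $y$ violates. Let $V^\circ$ be its unprotected part, and put $k=|V^\circ|$. Let $J$ be the set of rows in which some unprotected scenario exceeds $y$. For $j\in J$, all $D$ scenarios protected by row $j$ also exceed $y_j$. Different rows protect different scenarios, so

$$|V|\ge k+D|J|.$$

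Let $k_j$ count the members of $V^\circ$ whose first violated row is $j$. These are the $k_j$ largest in coordinate $j$ among the unprotected scenarios not counted in earlier rows. Hence $J$ and $(k_j)_{j\in J}$ determine $V^\circ$.

Put $\sigma=\sqrt{8\log N/D}$, which is at most one if $C$ is large. For $J\ne\emptyset$, Hoeffding's inequality gives

$$\Pr\Big\{\Big|\sum_{i\in V^\circ}c_iz_i\Big|>\sigma(k+D|J|)\Big\}\le2e^{-\sigma^2(k+D|J|)/2}.$$

The sum of these bounds over all nonempty $J$ and all $(k_j)$ is at most $2((1+\tau)^m-1)$, where

$$\tau=\frac{e^{-\sigma^2D/2}}{1-e^{-\sigma^2/2}}\le DN^{-4}.$$

Over all classes, the failure probability is thus at most $4mL\tau\le N^{-3}$. Outside this event, (8) gives (9) with $\delta_N=2\sigma$ for every violation set. This includes the whole support, by taking $y$ very negative.

Except with probability $e^{-N/16}$, the round also removes at least $N/8$ scenarios. We abort if it does not. For large $C$, the failure probabilities of all rounds sum to less than $0.01$. The errors $\delta_N$ sum to $O(\sqrt{mL\log N^*/N^*})$, which is at most $\eta/144$. We finish as in Theorem 6. With linear-time selection a round costs $O(N(m+L))$ operations, and $N$ falls geometrically. ∎

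### 3.2. Very small risk levels.

An ordinary Monte Carlo input to Theorem 10 would need at least order $1/\epsilon$ draws. This can be avoided by mixing marginal tail distributions, as in [18].

COROLLARY 11. *Suppose the marginals of $\xi$ are continuous. Put $q_{j0}=-\infty$, and for $1\le l<L$ let $q_{jl}$ be the smallest number with $\Pr\{\xi_j>q_{jl}\}=2^{-l}$. Suppose these numbers are known and $\xi$ can be sampled conditionally on each event $\{\xi_j>q_{jl}\}$. Then, with probability at least $0.98$, an $(\epsilon,\eta)$-approximation with $O(N^*)$ scenarios can be built from $O(m^3L^4/\eta^2)$ draws, using a number of operations polynomial in $m$, $L$, and $1/\eta$.*

*Proof.* Draw $n$ points from the equal mixture of the $mL$ conditional laws. Its density with respect to the law of $\xi$ is

$$\pi(\xi)=\frac1{mL}\sum_{j=1}^m\sum_{l=0}^{L-1}2^l\,\mathbb I(\xi_j>q_{jl}).$$

Give $\xi^i$ the weight $1/(n\pi(\xi^i))$, so that $\hat r$ is unbiased.

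If $r(y)\le2^{-l}$, then $y_j\ge q_{jl}$ for all $j$. Hence $1/\pi\le mL2^{-l}$ on $V_y$. Symmetrization and Theorem 1 give

$$\mathbb E\sum_{l=0}^{L-1}2^l\sup_{y:\,r(y)\le2^{-l}}|\hat r(y)-r(y)|\le\frac{2Km^{3/2}L^2}{\sqrt n}.$$

For $n\ge Cm^3L^4/\eta^2$, the sum is at most $\eta/100$ with probability at least $0.99$. For each $y$, use the largest $l<L$ with $r(y)\le2^{-l}$. This gives (1) with $\eta/50$ in place of $\eta$. Letting $y\to-\infty$ shows that the total weight is within $\eta/100$ of one. Normalize the weights and apply Theorem 10 with accuracy $\eta/4$. ∎

The hypotheses hold for any joint normal distribution with positive variances, such as the demands in the transportation problem of [14]. One draws a truncated normal coordinate and then the remaining coordinates from their conditional normal law.

## 4. Concluding remarks.

When $d$ is finite, a number of weighted scenarios logarithmic in $1/\epsilon$ represents the cost–risk frontier above $\epsilon$ for every objective. For a random right-hand side with $\eta\le1/200$ and $m\ge3/\eta^2$, the worst-case number has order exactly $m\log(2/\epsilon)/\eta^2$.

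The lower bounds concern scenario sets whose weights estimate the risk, as in (1) and (10). They do not cover schemes that also transform the risk scale. For example, if $\xi$ has distribution function $F$, the coordinatewise maximum of $k$ independent draws has distribution function $F^k$. With $k$ near $1/\epsilon$, this turns one small risk level into a constant one.

Three questions remain. We do not know whether the size in Theorem 6 can be reached in polynomial time. We have not determined the best dependence on $\eta$ when $m$ is much smaller than $\eta^{-2}$. Finally, when $d$ is infinite, a comparable reduction must depend on the distribution, and the expected number of irredundant scenarios in a sample is a natural candidate to replace $d$. We have not optimized the constants or tested the algorithm numerically.
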